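\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\mfdr}{\mathrm{mFDR}}
\newcommand{\pow}{\mathrm{Pow}}
\newcommand{\fdphat}{\widehat{\mathrm{FDP}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}

\title{Signed SAFFRON: oracle power and the exact cost of\\
false discovery rate control for Gaussian means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAFFRON controls the false discovery rate (FDR) online by charging each test a
nonnegative amount of alpha-wealth that depends on its outcome. We ask whether
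the charge may be negative. For tests of Gaussian means it may, and rules with
signed charges are exactly the procedures that control the modified FDR at
stopping times for adaptively chosen means. The sign matters. When effects occur
in both directions, nonnegative charges lose a constant fraction of the oracle's
power, as does Storey-BH. We construct a signed version of SAFFRON that controls
the FDR at every time, for every sequence of means, and attains the oracle's
power asymptotically in two-group models. We also find the exact cost of this
guarantee. Suppose the nonzero means have density $f$, of total mass $1-\pi_0$.
After $T$ tests, the algorithm performs like an oracle that overstates the null
proportion $\pi_0$ by $2\pi f(0)/\sqrt{\kappa\log T}$. The constant $\kappa$ is
explicit: it is $1$ for Laplace or Student effects, and about $1.7536$ for the
Gaussian effects in SAFFRON's original simulations. At every such model, no valid
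procedure can improve this constant, even if it is offline and tuned to the model.
\end{abstract}

\section{Introduction}

An organization that runs a long series of experiments often summarizes each one
by a $z$-score, and must act on it before the next arrives. We model this by
\[
Z_t=\theta_t+\varepsilon_t,\qquad
\varepsilon_t\ \text{i.i.d.}\ N(0,1),\qquad H_t:\theta_t=0 .
\]
Let $R(t)$ and $V(t)$ count the rejections and the false rejections up to time
$t$. The false discovery rate \cite{BH} and its modified version are
\[
\fdr(t)=\E\Big[\frac{V(t)}{R(t)\vee1}\Big],\qquad
\mfdr(t)=\frac{\E V(t)}{\E[R(t)\vee 1]} .
\]
The aim is to keep them below a level $\alpha$ at all times, whatever the means,
while making many true discoveries.

Online control began with the alpha-investing rule of Foster and Stine \cite{FS},
which was followed by LORD \cite{JM,RYWJ}. Ramdas, Zrnic, Wainwright and Jordan
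\cite{SAFFRON} then introduced SAFFRON, which adapts to the proportion of nulls.
A test at level $\alpha_t$ with $p$-value $P_t$ is charged $\alpha_th(P_t)$, where
$h(p)=\One{p>\lambda}/(1-\lambda)$, and the total charge is kept below
$\alpha(R(t)\vee1)$. On average a null pays its full level and a non-null pays
less. The authors observe that $h$ can be replaced by other \emph{accumulation
functions} \cite{LB}, and report that their first experiments showed no gain.

Accumulation functions have been taken to be nonnegative. Need they be? The
accounting requires only that a non-null have a nonnegative \emph{expected} charge.
Consider the function of the $z$-score
\[
h(z)=\tfrac12+\tfrac12e^{2\pi^2/9}\cos(2\pi z/3),\qquad
\E h(\theta+\varepsilon)=\cos^2(\pi\theta/3).
\]
It takes values between $-4$ and $5$. Its mean is one under the null, is never
negative, and is zero at $\theta=\pm1.5$. In contrast, a nonnegative function with
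null mean one has mean at least $e^{-9/8}\approx0.32$ on average over these two
alternatives.

This paper determines how much such functions can gain. We show that signed charges
describe all online mFDR procedures (Proposition~\ref{prop:complete}), and that they
are compatible with exact FDR control although they are not monotone
(Theorem~\ref{thm:valid}). A single algorithm built from them attains the power of
the oracle that knows the distribution of the means (Theorem~\ref{thm:power}). This
is out of reach for every procedure whose guarantee allows arbitrary non-null
distributions (Proposition~\ref{prop:barrier}). Finally, the algorithm approaches
the oracle at the best possible speed, including the constant, among all offline
and online procedures (Theorem~\ref{thm:lower}).

Section~\ref{sec:derive} derives the algorithm and states the results.
Section~\ref{sec:related} compares them with earlier work, and
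Section~\ref{sec:example} evaluates them in the simulation model of \cite{SAFFRON}.
The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Deriving the signed SAFFRON algorithm}\label{sec:derive}

Write $G_0$ for the law $N(0,1)$ and $\phi$ for its density. An online procedure
picks a rejection region $A_t$ that is \emph{predictable}, that is, determined
measurably by $Z_1,\dots,Z_{t-1}$. Put $R_t=\One{Z_t\in A_t}$ and
$\alpha_t=G_0(A_t)$. We call the means \emph{fixed} if they are deterministic and
\emph{adaptive} if they are predictable.

\subsection{An oracle, and a barrier for nonnegative charges}

Error control will be required for all means. Power is evaluated in the two-group
model, where the $\theta_t$ are i.i.d.\ from a prior $\Pi$. We assume throughout
that $\pi_0:=\Pi(\{0\})\in(\alpha,1)$. Let $G$ be the resulting law of $Z_t$, with
density $g$, and let $\pow(T)=\E[R(T)-V(T)]/T$. An oracle that knows $\Pi$ and
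works at mFDR level $x$ has power \cite{SunCai}
\[
D(x)=\sup\{G(A)-\pi_0G_0(A):\ \pi_0G_0(A)\le xG(A)\}.
\]
This function has a continuous positive derivative on $(0,\pi_0)$; see
Section~\ref{sec:oracle}. The following consequence of the identifiability
argument of Genovese and Wasserman \cite{GW} is our starting point.

\begin{proposition}\label{prop:barrier}
Let $\bar\pi_0=\inf_z g(z)/\phi(z)$. Suppose a procedure has $\fdr(T)\le\alpha$
(respectively $\mfdr(T)\le\alpha$) for all independent observations with $N(0,1)$
nulls and arbitrary non-nulls. Then under $\Pi$ its FDR (respectively mFDR) is at
most $\alpha\pi_0/\bar\pi_0$. In the second case
$\pow(T)\le D(\alpha\pi_0/\bar\pi_0)+O(1/T)$. If $\Pi$ has mass on both
$(-\infty,0)$ and $(0,\infty)$, then $\bar\pi_0>\pi_0$.
\end{proposition}

This covers SAFFRON with any nonnegative accumulation functions and any spending rule.

\subsection{A signed estimate of the alpha-wealth spent on nulls}

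Call a bounded Borel function $h:\R\to\R$ a \emph{signed accumulation function} if
its mean function $\psi(\theta)=\E h(\theta+\varepsilon)$ satisfies
\[
\psi(0)=1,\qquad \psi(\theta)\ge0\quad\text{for all }\theta\in\R .
\]
Then $\int h\,dG=\int\psi\,d\Pi\ge\pi_0$. For predictable choices $h_j$, define
\[
\fdphat(t)=\frac{\sum_{j\le t}\alpha_jh_j(Z_j)}{R(t)\vee1}.
\]
Keeping $\fdphat(t)\le\alpha$ controls the mFDR. If $\alpha_jh_j$ is replaced by a
general, possibly unbounded, charge $c_j$, the converse holds too.

\begin{proposition}\label{prop:complete}
For an online procedure, the following are equivalent.
\begin{enumerate}
\item[(a)] $\E V(\sigma)\le\alpha\E[R(\sigma)\vee1]$ for all adaptive means and all
bounded stopping times $\sigma$.
\item[(b)] There are predictable functions $c_t(\cdot)$ such that almost surely, for
all $t$ and $\theta$,
\[
\int c_t(z)\phi(z-\theta)\,dz\ge\alpha_t\One{\theta=0}
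\qquad\text{and}\qquad
\sum_{j\le t}c_j(Z_j)\le\alpha(R(t)\vee1).
\]
\end{enumerate}
\end{proposition}

\subsection{Choosing the accumulation function}

We want $\psi$ to be concentrated near zero, but this makes $h$ large. The best
compromise depends on the tails of $\Pi$. We say that $\Pi$ has a \emph{slab with
tail scale} $s\in(0,\infty]$ if, apart from its atom at zero, it has a continuous
positive density $f$ on $\R$ with
\[
\theta^{-2}\log f(\theta)\to-1/(2s^2)\qquad\text{as }|\theta|\to\infty .
\]
Thus $\int f=1-\pi_0$. A slab proportional to $N(\mu,s^2)$ has tail scale $s$.
Laplace and Student slabs have $s=\infty$.

For $0<r<\infty$, define
\begin{equation}\label{eq:constants}
\rho=\sqrt{1+2r^2},\quad a=\frac{1+r^2}{r^2\rho},\quad b=a-\frac1{r^2},\quad
\xi=\artanh\frac1\rho,\quad \kappa(r)=\frac a\xi .
\end{equation}
For $r=\infty$ we use the convention $a=\xi=1/4$. Then $\kappa(\infty)=1$, and
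$\kappa$ is continuous on $(0,\infty]$. Let $p_n$ be the Hermite polynomials,
orthonormal for $G_0$, and let $\sinc x=\sin(x)/x$. For odd $n$, put
\[
\psi_{r,n}(\theta)=e^{-b\theta^2/2}
\Big(\frac{p_n(\sqrt a\,\theta)}{\sqrt a\,\theta\,p_n'(0)}\Big)^2\quad(r<\infty),
\qquad
\psi_{\infty,n}(\theta)=\sinc^2(\sqrt n\,\theta/2).
\]
These functions are entire. Define $h_{r,n}(z)=\E\,\psi_{r,n}(z+iY)$ with $Y\sim N(0,1)$.

\begin{lemma}\label{lem:kernel}
Each $h_{r,n}$ is a signed accumulation function with mean function $\psi_{r,n}$,
and $\|h_{\infty,n}\|_\infty\le e^{n/2}$. If $\Pi$ has a slab with tail scale $s$,
and $r>s$ or $r=\infty$, then as $n\to\infty$
\[
\|h_{r,n}\|_\infty+\int h_{r,n}^2\,dG=O(e^{4\xi n}),\qquad
\int h_{r,n}\,dG=\pi_0+\frac{\pi f(0)+o(1)}{\sqrt{an}} .
\]
\end{lemma}

\subsection{The algorithm}

Because these functions oscillate, the monotonicity argument that gives FDR control
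in \cite{SAFFRON} does not apply. We therefore let a monotone rule earn wealth on a
thin subsequence of tests. Part of that wealth is spent with signed charges, and
part is held back against their fluctuations.

Cut time into consecutive epochs, numbered $k=12,13,\dots$, of lengths $2^k$. Put
\[
m_k=\lceil 2^k/k\rceil,\qquad d_k=2^k/k^2,\qquad L_k=\lceil2^k/k^9\rceil,\qquad
B_k=\Big(\frac{\alpha2^k}{24k^4}\Big)^2 .
\]
Enumerate the positive rationals as $r_1,r_2,\dots$. Let $\mathcal K_k$ consist of
the constant $1$ and those $h_{r,n}$ with $r\in\{\infty,r_1,\dots,r_k\}$, odd
$n\le k^2$ and $\|h_{r,n}\|_\infty\le L_k$. Let $\mathcal A$ be the class of
complements of open intervals. Epoch $k$ has three stages.

\begin{enumerate}
\item \emph{Earn.} Apply the two-sided $z$-test at level
$\alpha(k^{-2}+N_{k-1})/(4m_k)$ to the first $m_k$ hypotheses, with $h_t=1$. Let
$N_k$ be the number rejected, where $N_{11}=0$.

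\item \emph{Learn.} Reject none of the next $m_k$ hypotheses, and let $\hat G$ be the
empirical law of their $z$-scores. Among the $h\in\mathcal K_k$ with
$\int h^2d\hat G\le L_k$, let $h^{(k)}$ minimize $\int h\,d\hat G$, and call the
minimum $\hat\pi$. Let $A^{(k)}$ maximize $\hat G(A)$ over the $A\in\mathcal A$ with
\begin{equation}\label{eq:feasible}
\hat\pi\,G_0(A)\le\alpha\hat G(A)-2/k .
\end{equation}
Take $A^{(k)}=\emptyset$ if there is no such $A$. Break ties by a fixed measurable
rule that uses only $\hat G$.

\item \emph{Spend.} If $N_k<d_k$, reject nothing more in this epoch. Otherwise call
the epoch \emph{open}, and set $W=\alpha d_k/4$ and $\Sigma=0$. As long as
\begin{equation}\label{eq:continue}
W\ge L_k\quad\text{and}\quad\Sigma+1+L_k^2\le B_k,
\end{equation}
test with $A_t=A^{(k)}$ and $h_t=h^{(k)}$, add $\alpha R_t-\alpha_th_t(Z_t)$ to $W$,
and add $1+h_t(Z_t)^2$ to $\Sigma$. Once \eqref{eq:continue} fails, reject nothing
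more in this epoch.
\end{enumerate}

We call this procedure \emph{signed SAFFRON}. Its only input is $\alpha$.

\begin{theorem}\label{thm:valid}
Signed SAFFRON has the following guarantees.
\begin{enumerate}
\item[(a)] $\fdphat(t)\le\alpha$ for all $t$. Hence it controls the mFDR at bounded
stopping times, for all adaptive means.
\item[(b)] $\fdr(t)\le\alpha$ for all $t$ and all fixed means.
\end{enumerate}
\end{theorem}

\subsection{Its power, and a matching lower bound}

When $\Pi$ has a slab with tail scale $s$, define
\[
\delta_T=\frac{2\pi f(0)}{\sqrt{\kappa(s)\log T}},\qquad
\alpha^\star_T=\frac{\alpha\pi_0}{\pi_0+\delta_T}.
\]

\begin{theorem}\label{thm:power}
Run signed SAFFRON under $\Pi$, and let $T\to\infty$.
\begin{enumerate}
\item[(a)] For every $\Pi$, we have $\pow(T)\to D(\alpha)$.
\item[(b)] If $\Pi$ has a slab with tail scale $s$, then
$\fdr(T)=\alpha_T^\star+o(\delta_T)$ and $\pow(T)=D(\alpha^\star_T)+o(\delta_T)$.
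\end{enumerate}
\end{theorem}

Let $\bar D$ be the least concave majorant of $D$ on $[0,\infty)$.

\begin{theorem}\label{thm:lower}
Let $\Pi$ have a slab with tail scale $s$. Consider any procedure for
$H_1,\dots,H_T$. It may be offline, randomized, and designed with knowledge of $\Pi$.
\begin{enumerate}
\item[(a)] If $\mfdr(T)\le\alpha$ for all fixed means, then under $\Pi$ we have
$\pow(T)\le D(\alpha^\star_T)+o(\delta_T)$.
\item[(b)] If $\fdr(T)\le\alpha$ for all fixed means, then under $\Pi$ we have
$\fdr(T)\le\alpha^\star_T+o(\delta_T)$ and $\pow(T)\le\bar D(\alpha^\star_T)+o(\delta_T)$.
\end{enumerate}
The remainders do not depend on the procedure.
\end{theorem}

Thus the smallest possible expected number of true discoveries lost to mFDR control,
or to joint FDR and mFDR control, is
\[
(1+o(1))\,\frac{\alpha D'(\alpha)}{\pi_0}\cdot\frac{2\pi f(0)\,T}{\sqrt{\kappa(s)\log T}},
\]
both online and offline. The same holds for FDR control alone if $D=\bar D$ near
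$\alpha$. The majorant appears because the FDR, unlike the mFDR, can reward
randomization between levels even when $\Pi$ is known \cite{HR,NW}.

\section{Relationship to other procedures}\label{sec:related}

\subsection{Adaptive procedures with finite-sample guarantees}

Storey-BH \cite{STS}, AdaPT \cite{LF}, SAFFRON and ADDIS \cite{ADDIS} allow arbitrary
non-null distributions. Proposition~\ref{prop:barrier} therefore applies to them, and
to any refinement with the same guarantee. Signed SAFFRON passes this barrier by
using the fact that the non-null $z$-scores are also Gaussian. It assumes nothing
about their means.

Proposition~\ref{prop:complete} uses a Snell envelope, as Ramdas, Ruf, Larsson and
Koolen \cite{RRLK} did for sequential tests. Related necessity theorems, stated
through closure and e-values, are due to Fischer and Ramdas \cite{FR} and de Heide
\cite{dH}. Martingale bounds have been used before to avoid monotonicity in online
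testing, by Xu and Ramdas \cite{XR}.

\subsection{Empirical Bayes procedures and Fourier estimates}

The data-driven rules of Sun and Cai \cite{SunCai} and, online, of Gang, Sun and Wang
\cite{GSW} imitate an oracle by estimating the model. Their error control is
asymptotic. The closest precursor of our charges is the Fourier estimator of $\pi_0$
due to Jin and Cai \cite{JC,Jin}, which was designed to get below $\bar\pi_0$. Our
$h_{\infty,n}$ is their kernel with the triangular weight, and its mean function is
Fej\'er's kernel. Cai and Jin \cite{CJ} found minimax rates for estimating $\pi_0$ over
smoothness classes, and Carpentier and Verzelen \cite{CV} found separation rates for
testing sparsity. These are worst-case rates, up to constants.
Theorems~\ref{thm:power} and~\ref{thm:lower} give the exact constant for FDR control at
each individual prior. For Gaussian slabs we attain it with the Hermite kernels.

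\subsection{Quadrature and moment matching}

Classically, the largest atom compatible with given moments is a Christoffel number,
and it is certified by the square of a polynomial \cite{Akhiezer}. Our two
constructions carry this duality over to noisy observations, in the spirit of Donoho
and Liu \cite{DL}. Gauss quadrature was used to approximate Gaussian mixtures in
\cite{WV,MWY}, and rescaled Gauss--Hermite rules appear in \cite{KOG}. The scale $a$
in \eqref{eq:constants} is chosen so that our upper and lower bounds meet.

\section{The Gaussian simulation model}\label{sec:example}

In \cite{SAFFRON}, a fraction $\pi_1=1-\pi_0$ of the means is drawn from $N(\mu_c,1)$.
Here $s=1$, so $\kappa=2/(\sqrt3\artanh(1/\sqrt3))\approx1.7536$. The ratio $g/\phi$
is smallest at $z=-\mu_c$, which gives
\[
\bar\pi_0-\pi_0=\frac{\pi_1e^{-\mu_c^2/2}}{\sqrt2},\qquad
\delta_T=\pi_1e^{-\mu_c^2/2}\sqrt{\frac{2\pi}{\kappa\log T}} .
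\]
So no nonnegative accumulation function attains the oracle in this model. The ratio
$\delta_T/(\bar\pi_0-\pi_0)$ is about $2.68/\sqrt{\log T}$, for all $\mu_c$ and
$\pi_1$. It tends to zero slowly, and Theorem~\ref{thm:lower} shows that this slowness
is unavoidable.

These are asymptotic statements, and we report no simulations. The epoch constants
were chosen to keep the proofs short and are too conservative for practical use. If
only mFDR control is wanted, Proposition~\ref{prop:complete} allows signed charges from
the first test, without epochs.

\section{Proofs}\label{sec:proofs}

Constants may depend on $\alpha$, $\Pi$ and the parameters held fixed in each proof,
but not on $n$, $k$ or $T$.

\subsection{From error rates to power, and proof of Proposition~\ref{prop:barrier}}
\label{sec:oracle}

The ratio $g(z)/\phi(z)=\int e^{\theta z-\theta^2/2}d\Pi(\theta)$ is strictly convex,
unbounded, and greater than $\pi_0$. Let $F(u)=\max\{G(A):G_0(A)=u\}$. By the
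Neyman--Pearson lemma, the maximum is attained by a superlevel set of $g/\phi$, which
lies in $\mathcal A$. The derivative $F'(u)$ is the upper $u$-quantile of $g/\phi$
under $G_0$. On $(0,1)$ it is continuous, strictly decreasing and greater than $\pi_0$,
and $F'(0+)=\infty$.

Hence for $x\in(0,\pi_0)$ the equation $\pi_0u=xF(u)$ has a unique root
$u(x)\in(0,1)$. The root is simple, and
\[
D(x)=F(u(x))-\pi_0u(x)=(1-x)F(u(x)).
\]
By the implicit function theorem, $u$ and $D$ have continuous positive derivatives.
Let $\ell=\pi_0\phi/g$. Under $\Pi$, the conditional probability of $\theta_t=0$ given
all the data is $\ell_t:=\ell(Z_t)$.

\begin{lemma}\label{lem:convert}
The following hold under $\Pi$, uniformly over procedures and over $x$ in compact
subsets of $(0,\pi_0)$.
\begin{enumerate}
\item[(a)] If $\E V(T)\le x\,\E R(T)+\epsilon T$ with $\epsilon\ge0$, then
$\pow(T)\le D(x)+O(\epsilon)$.
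\item[(b)] If $\fdr(T)\le x$, then $\pow(T)\le\bar D(x)+O(T^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varphi(z)=T^{-1}\sum_t\Pr(R_t=1\mid Z_t=z)$ and $u=\int\varphi\,dG_0$. Then
$\E V(T)/T=\pi_0u$ and $\E R(T)/T=\int\varphi\,dG\le F(u)$. So
$\pi_0u-xF(u)\le\epsilon$. The left side is convex in $u$ and has positive slope at its
root $u(x)$, whence $u\le u(x)+O(\epsilon)$. Finally $\pow(T)\le F(u)-\pi_0u$, which is
increasing and concave in $u$.

(b) Put $\beta=R(T)/T$, $v=T^{-1}\sum_tR_t\ell_t$ and $X=v/\beta$, with $0/0=0$. Then
$\E X=\fdr(T)$ and $\E(\beta-v)=\pow(T)$. Let $\Delta$ be the Kolmogorov distance
between the empirical and true laws of the $\ell_t$, so that $\E\Delta=O(T^{-1/2})$.
Choose $c\in[0,1]$ with $G(\ell\le c)=\beta$, and let $u=G_0(\ell\le c)$. Then
\[
c\beta-v\le\frac1T\sum_t(c-\ell_t)_+\le\int(c-\ell)_+\,dG+\Delta=c\beta-\pi_0u+\Delta .
\]
So $\pi_0u\le v+\Delta$. If $\beta\ge T^{-1/4}$, it follows that
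\[
\beta-v\le D(\pi_0u/\beta)+\Delta\le\bar D(X+T^{1/4}\Delta)+\Delta .
\]
Otherwise $\beta-v\le T^{-1/4}$. Jensen's inequality completes the proof.
\end{proof}

To prove Proposition~\ref{prop:barrier}, write $g=\bar\pi_0\phi+(1-\bar\pi_0)g_1$ with
$g_1$ a density. This is a second two-group model with the same law of the data, and
the procedure is valid in it. Its posterior null probabilities are
$(\bar\pi_0/\pi_0)\ell_t$, so its FDR and mFDR are $\bar\pi_0/\pi_0$ times those under
$\Pi$. The power bound follows from Lemma~\ref{lem:convert}(a). If $\Pi$ has mass on
both half-lines, the positive continuous function $g/\phi-\pi_0$ tends to infinity in
both directions, so its infimum is positive.\qed

\subsection{Proof of Proposition~\ref{prop:complete}}

Assume (b). Then $V(t)-\sum_{j\le t}c_j(Z_j)$ is a supermartingale that starts at zero
and is at least $V(t)-\alpha(R(t)\vee1)$. Optional stopping gives (a).

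Assume (a). Let $e_t=\alpha(R(t)\vee1)-\alpha(R(t-1)\vee1)$. Write $\E_\theta$ for
integration over $Z_t\sim N(\theta,1)$ with the past held fixed. Define Borel functions
of the history by $U^0_t=0$ and
\[
U^{n+1}_{t-1}=\max\Big\{0,\ \sup_{\theta\in\mathbb Q}
\E_\theta\big[\One{\theta=0}R_t-e_t+U_t^n\big]\Big\}.
\]
By backward induction, $U_0^n$ is the supremum of
$\E[V(\sigma)-\alpha(R(\sigma)\vee1)]+\alpha$ over rational adaptive means and stopping
times $\sigma\le n$. So $U_0^n\le\alpha$.

The functions $U_t^n$ increase with $n$ to limits $U_t\ge0$. Monotone convergence gives
\[
U_{t-1}\ge\alpha_t\One{\theta=0}+\E_\theta[U_t-e_t]
\]
for rational $\theta$, and Fatou's lemma extends this to all $\theta$. In particular
each $U_t$ is finite almost surely. Take $c_t=U_{t-1}+e_t-U_t$. The last display is the
first condition in (b). The second holds because
$\sum_{j\le t}c_j=U_0-\alpha+\alpha(R(t)\vee1)-U_t$.\qed

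\subsection{Proof of Lemma~\ref{lem:kernel}}

We use these classical facts about Hermite polynomials \cite{Szego,Deift}.
\begin{enumerate}
\item[(H1)] The $n$-point Gauss rule for $G_0$ is a probability measure on the zeros of
$p_n$, and it is exact in degrees below $2n$. For odd $n$, its mass at zero is
$w_n=p_n'(0)^{-2}=(n-1)!!/n!!\sim\sqrt{\pi/(2n)}$.
\item[(H2)] $\sup_{x\in\R}p_n(x)^2\phi(x)\to0$.
\item[(H3)] Mehler's formula: for $0<\tau<1$ and real $x_1,x_2$,
\[
\sum_n\tau^n|p_n(x_1+ix_2)|^2=(1-\tau^2)^{-1/2}
\exp\Big\{\frac{\tau x_1^2}{1+\tau}+\frac{\tau x_2^2}{1-\tau}\Big\}.
\]
\item[(H4)] The leading coefficient of $p_n$ is $(n!)^{-1/2}$. Its zeros, divided by
$\sqrt n$, lie in $[-2,2]$, and their empirical law tends to the semicircle law $\mu$.
For complex $|\omega|>1$,
$\int\log|\omega+\omega^{-1}-x|\,d\mu(x)=\log|\omega|+\mathrm{Re}(\omega^{-2})/2$.
\end{enumerate}

First let $r=\infty$. Since
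$\psi_{\infty,n}(\theta)=\int_{-1}^1(1-|\omega|)\cos(\sqrt n\,\omega\theta)\,d\omega$,
we have
\[
h_{\infty,n}(z)=\int_{-1}^1(1-|\omega|)e^{n\omega^2/2}\cos(\sqrt n\,\omega z)\,d\omega .
\]
This is bounded by $e^{n/2}$ and has mean function $\psi_{\infty,n}$. Also
$\int\psi_{\infty,n}=2\pi/\sqrt n$ and $\psi_{\infty,n}(\theta)\le4/(n\theta^2)$. Hence
$\int\psi_{\infty,n}f\sim2\pi f(0)/\sqrt n$, as required.

Now let $r<\infty$, and put $q=e^{-2\xi}=(\rho-1)/(\rho+1)$. Substitution in
\eqref{eq:constants} gives
\begin{equation}\label{eq:identities}
\frac{2aq}{1+q}=b+\frac1{\rho^2},\qquad \frac{2aq}{1-q}=1-b,\qquad
\frac{2aq^2}{1+q^2}=b .
\end{equation}
Write $\psi=\psi_{r,n}$, $h=h_{r,n}$ and $\zeta=\theta+iy$. Bound
$|p_n(\sqrt a\,\zeta)|^2$ by (H3), once with $\tau=q$ and once with $\tau=q^2$. Using
\eqref{eq:identities} and $q^2/(1-q^2)\le q/(1-q)$, we obtain
\begin{equation}\label{eq:growth}
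|\psi(\zeta)|\le\frac{Ce^{y^2/2}}{1+|\zeta|^2}
\min\big\{q^{-n}e^{\theta^2/(2\rho^2)},\ q^{-2n}\big\}
\end{equation}
for $|\zeta|\ge1$. The maximum principle extends this to $|\zeta|<1$.

The second bound in \eqref{eq:growth} gives $\|h\|_\infty\le Cq^{-2n}$, and $h$ is real
by the symmetry of $Y$. The same bound makes $\psi(\theta+\varepsilon+iY)$ integrable.
The law of $\varepsilon+iY$ is rotation invariant, so the mean value property gives
$\E h(\theta+\varepsilon)=\psi(\theta)$. Clearly $\psi(0)=1$ and $\psi\ge0$ on $\R$.

By Cauchy's theorem and \eqref{eq:growth}, we may move the line of integration in the
definition of $h$. For every real $\theta$,
\[
h(z)=\frac1{\sqrt{2\pi}}\int\psi(\theta+iy)\,e^{(\theta+iy-z)^2/2}\,dy .
\]
Take $\theta=\rho^2z/(1+\rho^2)$ and use the first bound in \eqref{eq:growth}. This gives
\[
h(z)^2\le Cq^{-2n}e^{z^2/(2+2r^2)} .
\]
If $s<r'<r$, then $g(z)\le Ce^{-z^2/(2+2r'^2)}$. Hence
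$\int h^2dG=O(q^{-2n})=O(e^{4\xi n})$.

It remains to compute $\int h\,dG-\pi_0=\int\psi f$. The function
$\tilde f(\theta)=f(\theta)e^{\theta^2/(2r^2)}$ is bounded and continuous, and
\[
\int\psi f=w_n\sqrt{\frac{2\pi}a}\int\frac{p_n(x)^2\phi(x)}{x^2}\,\tilde f(x/\sqrt a)\,dx .
\]
By (H1), $p_n(x)^2\phi(x)/x^2$ integrates to $w_np_n'(0)^2=1$. By (H2), its mass outside
any neighborhood of zero tends to zero. Therefore $\int\psi f\sim\pi f(0)/\sqrt{an}$.\qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Fix $t$. Let $S$ and $R'$ count the rejections up to time $t$ in earning and in spending
stages, and put $\bar S=S\vee1$. If $S=0$, no epoch has opened. Hence
$\bar R:=R(t)\vee1=\bar S+R'$.

The earning levels up to time $t$ sum to at most $\alpha(1+S)/4\le\alpha\bar S/2$. In an
open epoch, $W$ starts at no more than $\alpha N_k/4$, and it stays nonnegative by
\eqref{eq:continue}. Therefore
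\begin{equation}\label{eq:spent}
\sum_{j\le t,\ \text{spending}}\alpha_jh_j(Z_j)\le\alpha R'+\alpha\bar S/4 .
\end{equation}
Adding the two bounds and applying Proposition~\ref{prop:complete} proves (a).

For (b), we treat the earning stages by the super-uniformity argument of \cite{JM,RYWJ}.
Hold all learning and spending observations fixed. The decisions of a spending stage
depend on the earning stages only through whether its epoch is open. So $\bar R$, like
each earning level, is a nondecreasing function of the earning rejection indicators.

For a null earning index $j\le t$, let $\tilde R$ be the value of $\bar R$ when the
algorithm is rerun with $R_j$ forced to one. Then $\tilde R\ge\bar R$, with equality if
$R_j=1$. Also $(\alpha_j,\tilde R)$ is independent of $Z_j$. Thus
$\E[R_j/\bar R]=\E[\alpha_j/\tilde R]\le\E[\alpha_j/\bar R]$. The earning stages therefore
contribute at most $\E[\alpha\bar S/(2\bar R)]$ to the FDR.

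Let $\mathcal E$ be the sigma-field of all earning observations. For a spending index
$j$, put $Y_j=\One{\theta_j=0}R_j-\alpha_jh_j(Z_j)$. Given $\mathcal E$ and the past, its
mean is at most zero. Let $M$ be the sum over $j\le t$ of the $Y_j$, each centered by
this conditional mean. By \eqref{eq:spent}, the spending stages make at most
$M+\alpha R'+\alpha\bar S/4$ false rejections. Hence
\begin{equation}\label{eq:fdr}
\fdr(t)\le\alpha+\E\Big[\frac{M-\alpha\bar S/4}{\bar R}\Big].
\end{equation}

Condition on $\mathcal E$. If no epoch has opened by time $t$, then $M=0$. Otherwise let
$K$ be the last epoch to have opened, which is $\mathcal E$-measurable. Each test that
is carried out has $Y_j^2\le2(1+h_j(Z_j)^2)$, and \eqref{eq:continue} keeps
$\Sigma\le B_k$. Since $B_{k+1}\ge2B_k$ for $k\ge12$,
\[
\E[M^2\mid\mathcal E]\le2\sum_{k=12}^{K}B_k\le4B_K .
\]
Also $S\ge d_K$ and $R'\le2^{K+1}$. It follows that
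\[
\E\Big[\frac{|M|}{\bar R}\,\Big|\,\mathcal E\Big]\le\frac{2\sqrt{B_K}}{d_K}
=\frac{\alpha}{12K^2},
\qquad
\frac{\alpha\bar S}{4\bar R}\ge\frac{\alpha}{4(1+2K^2)}\ge\frac\alpha{12K^2}.
\]
So the expectation in \eqref{eq:fdr} is at most zero.\qed

\subsection{A hidden-atom lemma}

The lower bound rests on a prior that has more nulls than $\Pi$ but generates almost the
same data.

\begin{lemma}\label{lem:atom}
Let $\Pi$ have a slab with tail scale $s$. Fix $0<r<s$ and $0<c<f(0)$. For large odd $n$,
there are priors $\Pi_n$, with marginal densities $g_n$, such that
\[
\Pi_n(\{0\})=\pi_0+\frac{\pi c+o(1)}{\sqrt{an}},\qquad
\int\frac{(g_n-g)^2}{g}\le e^{-4\xi n+o(n)} .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} The function $f(\theta)e^{\theta^2/(2r^2)}$ is continuous, is bounded
away from zero, and exceeds $c$ at the origin. So it dominates
$c\sinc^2(\Lambda\theta)$ for some large $\Lambda$. Let $\gamma=N(0,1/a)$. Let
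$P_n(\theta)=p_n(\sqrt a\,\theta)$, and let $\gamma_n$ be the $n$-point Gauss rule for
$\gamma$. Put
\[
v(\theta)=c\sqrt{2\pi/a}\,\sinc^2(\Lambda\theta)\,e^{b\theta^2/2},\qquad
d\nu=v\,d(\gamma_n-\gamma),\qquad \Pi_n=\frac{\Pi+\nu}{1+\nu(\R)} .
\]
The measure $v\,d\gamma$ has density at most $f$, so $\Pi+\nu\ge0$. By (H1),
$\nu(\{0\})=v(0)w_n\sim\pi c/\sqrt{an}$.

Let $\|\cdot\|$ be the norm of $L^2(e^{z^2/(2+2r^2)}dz)$, and recall that $q=e^{-2\xi}$. We
have $g(z)\ge C^{-1}e^{-z^2/(2+2r^2)}$, and $|\nu(\R)|\le C\|\nu*\phi\|$ by Cauchy--Schwarz.
Both claims will therefore follow from
\begin{equation}\label{eq:goal}
\|\nu*\phi\|\le q^ne^{o(n)} .
\end{equation}

\emph{A contour formula.} Let $J_z(\zeta)=v(\zeta)\phi(z-\zeta)$, which is entire in
$\zeta=\theta+iy$. Let $\Gamma$ be the ellipse
\[
\zeta=\sqrt{n/a}\,(\omega+\omega^{-1}),\qquad \omega=q^{-1/2}e^{it},\quad 0\le t\le2\pi .
\]
It encloses the zeros of $P_n$ and meets $\R$ at $\pm\theta_*$, where
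$\theta_*=(1+q)\sqrt{n/(aq)}$. For real $\theta\ne\pm\theta_*$, Cauchy's formula gives
\[
J_z(\theta)\One{|\theta|<\theta_*}
=\frac1{2\pi i}\oint_\Gamma\frac{J_z(\zeta)}{P_n(\zeta)^2}
\Big[\frac{P_n(\zeta)^2-P_n(\theta)^2}{\zeta-\theta}
+\frac{P_n(\theta)^2}{\zeta-\theta}\Big]d\zeta .
\]
The first term in brackets is a polynomial in $\theta$ of degree below $2n$. The second
vanishes on the support of $\gamma_n$. Integrating against $\gamma-\gamma_n$, we obtain
\begin{equation}\label{eq:contour}
-(\nu*\phi)(z)=\int_{|\theta|>\theta_*}J_z\,d\gamma
+\frac1{2\pi i}\oint_\Gamma\frac{J_z(\zeta)}{P_n(\zeta)^2}
\int\frac{P_n(\theta)^2\,d\gamma(\theta)}{\zeta-\theta}\,d\zeta .
\end{equation}
By (H2), $P_n^2\,d\gamma$ is a probability measure whose density is bounded uniformly in
$n$. So the inner integral, taken with absolute values, is at most
$C(1+\log_+(1/|\mathrm{Im}\,\zeta|))$. The integral of this bound along $\Gamma$ is
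$O(\sqrt n)$, which also justifies the use of Fubini's theorem.

\emph{Estimates.} A Gaussian integral in $z$, together with \eqref{eq:identities}, gives
\[
\|J_\cdot(\zeta)\|\le Ce^{2\Lambda|y|+Q(\zeta)},\qquad
Q(\zeta)=\frac{b+\rho^{-2}}2\theta^2+\frac{1-b}2y^2
=\frac{aq\theta^2}{1+q}+\frac{aqy^2}{1-q}.
\]
We apply Minkowski's inequality to both terms of \eqref{eq:contour}. The first has norm
at most
\[
C\int_{|\theta|>\theta_*}\exp\Big\{-\frac{a(1-q)\theta^2}{2(1+q)}\Big\}d\theta
\le Ce^{-n(1-q^2)/(2q)}=Ce^{-n\sinh2\xi}\le Cq^n .
\]
On $\Gamma$ we have $|y|=O(\sqrt n)$ and $Q(\zeta)=n(1+q\cos2t)$. By (H4) and Stirling's
formula, uniformly on $\Gamma$,
\[
|P_n(\zeta)|^2=q^{-n}\exp\{n(1+q\cos2t)+o(n)\}.
\]
Hence $\|J_\cdot(\zeta)\|/|P_n(\zeta)|^2\le q^ne^{o(n)}$ on $\Gamma$. So the second term
also has norm at most $q^ne^{o(n)}$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

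Fix $r<s$, $c<f(0)$ and $\eta\in(0,1)$. Let $n$ be the least odd integer above
$(1+\eta)\log T/(4\xi)$. Primes will denote quantities computed under the prior $\Pi_n$
of Lemma~\ref{lem:atom}. With $\epsilon=T^{-\eta/6}$ and $T$ large, the lemma gives
\[
\pi_0'=\pi_0+\frac{2\pi c+o(1)}{\sqrt{(1+\eta)\kappa(r)\log T}},\qquad
T\int\frac{(g'-g)^2}g\le\epsilon^3 .
\]
By Pinsker's inequality, the two laws of $(Z_1,\dots,Z_T)$ are within $\epsilon$ in total
variation. By Chebyshev's inequality and a union bound, the event
$\{\max_tg'(Z_t)/g(Z_t)\le1+\epsilon\}$ has probability at least $1-\epsilon$ under $\Pi$.
On this event, $\ell_t\le(1+\epsilon)(\pi_0/\pi_0')\ell_t'$ for all $t$. So for any
data-dependent weights $\beta_t\ge0$ with $\sum_t\beta_t\le1$,
\begin{equation}\label{eq:transfer}
\E\sum_t\beta_t\ell_t\le\frac{\pi_0}{\pi_0'}\,\E'\sum_t\beta_t\ell_t'+O(\epsilon).
\end{equation}

A guarantee for all fixed means also holds under $\Pi_n$, by averaging. In case (a), take
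$\beta_t=R_t/T$. Since $\E'V(T)\le\alpha\E R(T)+\epsilon T+1$, inequality
\eqref{eq:transfer} gives
\[
\E V(T)\le(\alpha\pi_0/\pi_0')\,\E R(T)+O(\epsilon T).
\]
In case (b), take $\beta_t=R_t/(R(T)\vee1)$. This gives
$\fdr(T)\le\alpha\pi_0/\pi_0'+O(\epsilon)$. Apply Lemma~\ref{lem:convert}. Then let
$T\to\infty$, and finally let $\eta\downarrow0$, $c\uparrow f(0)$ and $r\uparrow s$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

For large $k$, define
\[
\pi_k^\star=\min\Big\{\int h\,dG:\ h\in\mathcal K_k,\ \int h^2dG\le L_k/k\Big\}\in[\pi_0,1].
\]
Each of Steps 1 to 3 describes epoch $k$ outside an event of probability $O(1/k)$.

\paragraph{Step 1: the epoch opens.}
Let $F_2(u)$ be the probability under $G$ that the two-sided test at level $u$ rejects,
and let $z_u$ be its critical value. For small $u$,
\[
\frac{F_2(u)}u\ge\int e^{-\theta^2/2}\cosh(\theta z_u)\,d\Pi(\theta)
\ge c\,e^{c\sqrt{\log(1/u)}}
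\]
with some $c>0$. Given the past, $N_j$ is binomial with mean
$\mu_j\ge m_jF_2(\alpha/(4j^2m_j))$, and this exceeds $j^2$ for large $j$. By Chebyshev's
inequality, we may assume that $N_j\ge\mu_j/2$ for all $j\in[k/2,k]$.

We have $m_j\le2m_{j-1}$, and $F_2(u)/u\to\infty$ as $u\to0$. So for some $c_0\in(0,1)$,
and all such $j$,
\[
\frac{N_j}{m_j}\ge\frac12F_2\Big(\frac{\alpha N_{j-1}}{8m_{j-1}}\Big)
\ge\min\Big\{\frac{4N_{j-1}}{m_{j-1}},\,c_0\Big\}.
\]
At $j=\lceil k/2\rceil$ we have $N_j\ge1$, so $N_j/m_j\ge2^{-j}$. Iterating gives
$N_k\ge c_0m_k\ge d_k$ for large $k$.

\paragraph{Step 2: learning succeeds.}
There are at most $k^3$ functions $h\in\mathcal K_k$. If $\int h^2dG>2L_k$, then $h$ passes
the second-moment check with probability at most $2L_k/m_k$. This follows from
Chebyshev's inequality and $h^4\le L_k^2h^2$. Otherwise, its empirical mean is within
$1/k$ of its true mean except with probability $2k^2L_k/m_k$. By Markov's inequality,
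the minimizer defining $\pi_k^\star$ passes the check except with probability $1/k$.
Using also the Dvoretzky--Kiefer--Wolfowitz inequality, we may assume that
$\tilde\pi:=\int h^{(k)}dG$ satisfies
\[
\pi_0\le\tilde\pi\le\pi_k^\star+\frac2k,\quad |\hat\pi-\tilde\pi|\le\frac1k,\quad
\int(h^{(k)})^2dG\le2L_k,\quad \sup_{A\in\mathcal A}|\hat G(A)-G(A)|\le\frac1k .
\]

Put $x_k=\alpha\pi_0/\tilde\pi\in[\alpha\pi_0/2,\alpha]$. The function
$\alpha F(u)-\tilde\pi u$ has a simple root at $u(x_k)$. Hence it is at least $4/k$ at
$u(x_k)-C/k$, for a suitable $C$. The Neyman--Pearson region of this size satisfies
\eqref{eq:feasible}, so $G(A^{(k)})\ge F(u(x_k))-O(1/k)$. In the other direction,
\eqref{eq:feasible} implies
\begin{equation}\label{eq:drift}
\tilde\pi\,G_0(A^{(k)})\le\alpha G(A^{(k)}).
\end{equation}
Since $G(A)\le F(G_0(A))$, this gives $G_0(A^{(k)})\le u(x_k)$. As $F'>\pi_0$, we conclude that
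\begin{equation}\label{eq:region}
G_0(A^{(k)})=u(x_k)+O(1/k),\qquad G(A^{(k)})=F(u(x_k))+O(1/k).
\end{equation}

\paragraph{Step 3: spending does not halt.}
Condition on the first two stages, and consider the spending stage run without
\eqref{eq:continue}. The increments of $W$ are i.i.d. They have nonnegative mean by
\eqref{eq:drift}, and variance $O(L_k)$. By Kolmogorov's inequality, $W$ falls below
$\alpha d_k/8$ with probability $O(2^kL_k/d_k^2)=O(k^{-5})$. By Markov's inequality,
$\Sigma$ exceeds $B_k/2$ with probability $O(2^kL_k/B_k)=O(1/k)$. For large $k$ we have
$L_k\le\alpha d_k/8$ and $1+L_k^2\le B_k/2$. So we may assume that \eqref{eq:continue}
never fails.

Now apply \eqref{eq:region} and Kolmogorov's inequality to the rejection counts. We may
assume that, for all $j\le2^k$, the first $j$ steps of the epoch contain
\[
jF(u(x_k))+O(2^k/k)\ \text{ rejections, of which }\ jx_kF(u(x_k))+O(2^k/k)\ \text{ are false.}
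\]

\paragraph{Step 4: summing over epochs.}
Let $T$ lie in epoch $K$, so that $2^K\asymp T$. Apply Steps 1 to 3 to the epochs
$k\in[K-\log_2K,K]$. The earlier epochs contain $O(T/K)$ hypotheses. Let $\underline x$ be
the minimum of $\alpha\pi_0/\pi_k^\star$ over this range. Since $D(x)=(1-x)F(u(x))$, we obtain
\begin{equation}\label{eq:final}
\pow(T)\ge D(\underline x)-O\Big(\frac{\log K}K\Big),\qquad
\fdr(T)\ge\underline x-O\Big(\frac{\log K}K\Big).
\end{equation}

For (a), take $h_{\infty,n}$ with odd $n\sim k/2$. For large $k$ it is eligible in the
definition of $\pi_k^\star$. By dominated convergence, $\int\psi_{\infty,n}\,d\Pi\to\pi_0$.
So $\underline x\to\alpha$. The matching upper bound on the power follows from
Theorem~\ref{thm:valid}(a) and Lemma~\ref{lem:convert}(a).

For (b), fix $\eta\in(0,1)$ and a rational $r>s$, or $r=\infty$ if $s=\infty$. Take odd
$n\sim(1-\eta)k\log2/(4\xi)$. By Lemma~\ref{lem:kernel}, $h_{r,n}$ is eligible for large
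$k$, and
\[
\pi_k^\star\le\pi_0+\frac{2\pi f(0)+o(1)}{\sqrt{(1-\eta)\kappa(r)\,k\log2}} .
\]
In the range of Step 4, $k\log2\sim\log T$. Letting $\eta\downarrow0$ and $r\to s$ gives
$\underline x\ge\alpha_T^\star-o(\delta_T)$. Since $(\log K)/K=o(\delta_T)$,
\eqref{eq:final} gives both lower bounds. The upper bounds follow from
Theorems~\ref{thm:valid} and~\ref{thm:lower}.\qed

\section{Conclusion}\label{sec:conclusion}

For Gaussian means, SAFFRON's charges need to be nonnegative only in expectation. With
this change, its accounting describes every online mFDR procedure, and it can attain the
oracle's power with exact FDR control. What remains is an inflation of the null proportion
by $2\pi f(0)/\sqrt{\kappa(s)\log T}$, which no valid procedure avoids. We have not treated
composite nulls, unknown variances or sparse limits, and the design of signed rules for
moderate $T$ remains open.

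\end{document}
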